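\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Npos}{N_{\rm pos}}
\newcommand{\Npose}{N_{\rm pose}}

\begin{document}
\begin{frontmatter}

\title{Self-motion manifolds of revolute manipulators: Burdick's bounds of four and sixteen fail with one redundant joint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper counts the self-motion manifolds of serial revolute manipulators, that is, the connected components of the inverse kinematics at a regular target. Joint limits and collisions are ignored. A bound stated by Burdick in 1989, and still in use, allows at most 4 such manifolds for positioning in space and at most 16 for a full pose. We show that both bounds fail with a single redundant joint, on open sets of manipulators and targets. The exact maximum is 6 for four-joint positioning arms, and it is 12 for seven-joint arms with an orthogonal spherical wrist. For general seven-joint arms we construct examples with 24 manifolds and prove an upper bound of 226. Both of Burdick's bounds also fail for every larger number of joints, whereas his bound of 2 for pure orientation is correct.
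\end{abstract}

\end{frontmatter}

\section{Introduction}

Redundant joints let a manipulator pursue a subtask, such as improving manipulability, while its end-effector performs a maintask \cite{Hsu}. Ge et al.\ \cite{Ge} use this in networks of redundant and nonredundant manipulators, where each redundant member adds a velocity in the null space of its Jacobian. Once the end-effector rests on its target, that velocity moves the arm inside one connected component of the inverse kinematics. These components are called self-motion manifolds. Their number tells how many classes of postures a subtask controller cannot exchange, and how many seeds a continuation method needs in order to find all solutions.

For nonredundant revolute arms the counts are classical. There are at most 2 isolated solutions for planar positioning or for orientation, 4 for positioning in space \cite{Pieper}, and 16 for a full pose \cite{Primrose,RR}. Burdick \cite{Burdick} stated that the same numbers bound the self-motion manifolds of redundant arms of the same class. The statement is quoted as a fact in \cite{Cohn} and as a hypothesis in \cite{ODE}, and the computation of these manifolds remains an active subject \cite{Fabregat,Gao}. It is true in the plane \cite{KM1}, and it is plausible in general, because locking the spare joints gives a nonredundant arm. However, different manifolds need not share any value of the locked joints. For long chains, the many configurations of maximal reach studied by Borcea and Streinu \cite{BS} already give reason for doubt. For one redundant joint, and in particular for seven-joint arms, we know of no earlier counterexample.

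We decide Burdick's statement for positioning, pose and orientation, for every number of joints. The contributions are the following.
1) In place of the bound 4, the exact maximum for four-joint positioning arms is 6.
2) The exact maximum for seven-joint arms with an orthogonal spherical wrist is 12, against 8 solutions for six-joint arms with such a wrist.
3) In contrast to the bound 16, a seven-joint arm can have 24 self-motion manifolds. It cannot have more than 226. The exact maximum in this class is not determined here.
4) The bounds 4 and 16 fail for all larger numbers of joints, while the bound 2 for orientation always holds.

Section 2 fixes the setting and lists the results that are used. Section 3 contains the theorems and their proofs. Section 4 gives data for checking the two main examples, and Section 5 concludes.

\emph{Notation:} $\T=\R/2\pi\mathbb Z$, $S^2$ is the unit sphere, $a\cdot b$ is the Euclidean inner product, and $R_z(\theta)$ is the rotation by $\theta$ about the third coordinate axis, which is called vertical.

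\section{Preliminaries}

\subsection{Kinematics and Self-motions}

An arm with $p$ revolute joints is given by the oriented lines $\ell_1,\dots,\ell_p$ that its axes occupy in a home configuration. Let $G_j(\theta)\in SE(3)$ be the rotation by $\theta$ about $\ell_j$, and put
\[
G(q)=G_1(q_1)\cdots G_p(q_p),\qquad q\in\T^p .
\]
The forward kinematics $\psi$ is $G(q)$ for the \emph{pose} task. It is $G(q)x_*$ for the \emph{positioning} task with tool point $x_*\in\R^3$, and it is the rotational part of $G(q)$ for the \emph{orientation} task. Its Jacobian is denoted by $J$.

A target $x$ is \emph{regular} if $J$ has full row rank at every point of $\psi^{-1}(x)$. Almost every target is regular by Sard's theorem. The components of $\psi^{-1}(x)$ are then the \emph{self-motion manifolds}. With one redundant joint they are circles.

\begin{lemma}\label{l1}
Let $\Psi_\lambda:M\to Y$ be smooth maps on a compact manifold without boundary, depending smoothly on a finite-dimensional parameter $\lambda$. Let $y_0$ be a regular value of $\Psi_{\lambda_0}$. For all $(\lambda,y)$ near $(\lambda_0,y_0)$, the value $y$ is regular for $\Psi_\lambda$, and $\Psi_\lambda^{-1}(y)$ is diffeomorphic to $\Psi_{\lambda_0}^{-1}(y_0)$.
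\end{lemma}

\begin{proof}
The map $(\lambda,q)\mapsto(\lambda,\Psi_\lambda(q))$ is proper, and it is a submersion over a neighbourhood of $(\lambda_0,y_0)$. Ehresmann's fibration theorem applies.
\end{proof}

\begin{remark}\label{r1}
By Lemma \ref{l1}, any count attained at a regular target is attained on an open set of arms and targets. The parallel and intersecting axes used below simplify the calculations, but the counts survive all small changes of the geometry.
\end{remark}

\subsection{Algebraic Curves}

The following published results are used.

\noindent (P1) An antiholomorphic involution of a compact connected Riemann surface of genus $g$ has at most $g+1$ fixed circles (Harnack's theorem, see \cite{GH}).

\noindent (P2) Fix a two-dimensional lattice polygon. For a nonempty Zariski open set of Laurent polynomials with this Newton polygon, the zero set in $(\C^*)^2$ is smooth and irreducible. Its genus is the number of interior lattice points \cite{Kh}.

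\noindent (P3) Let a function field $K$ of one variable over $\C$ be generated by subfields $K_1,K_2$ of finite indices $n_1,n_2$ and genera $g_1,g_2$. Then the genus of $K$ is at most $n_1g_1+n_2g_2+(n_1-1)(n_2-1)$ (Castelnuovo's inequality, see \cite{St}).

\noindent (P4) The pose equation of a chain of six revolute joints has at most 16 isolated complex solutions, also for complex data \cite{Primrose,RR,SW}.

\noindent (P5) A subset of $\R^n$ defined by equations of degree at most two has at most $2\cdot3^{n-1}$ components \cite{Milnor}.

\begin{lemma}\label{l2}
Let $F(\theta,\phi)=\sum_{|j|+|k|\le2}f_{jk}e^{i(j\theta+k\phi)}$ be real valued, with $0$ as a regular value. Then its zero set in $\T^2$ has at most six components.
\end{lemma}

\begin{proof}
The coefficient vectors with $f_{-j,-k}=\overline{f_{jk}}$ are a real form of the complex coefficient space. Hence every nonempty Zariski open set contains a dense set of them. By Lemma \ref{l1} we may assume that (P2) applies to $\sum f_{jk}z^jw^k$. The polygon $|j|+|k|\le2$ has five interior lattice points, so the genus is five. The involution $(z,w)\mapsto(1/\bar z,1/\bar w)$ extends to the compact Riemann surface of the curve, and each component of $\{F=0\}$ is a fixed circle. Now use (P1).
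\end{proof}

\subsection{Problem Statement}

Let $\Npos(p)$ and $\Npose(p)$ be the largest numbers of self-motion manifolds for the positioning and pose tasks, over all arms with $p$ revolute joints and all regular targets. Joints rotate without limits and collisions are ignored, so components cannot be created by cutting a manifold with an obstacle. Burdick's bounds read
\begin{equation}\label{B}
\Npos(p)\le4\quad(p\ge4),\qquad \Npose(p)\le16\quad(p\ge7).
\end{equation}
The problem is to decide (\ref{B}) for each $p$, and to find valid bounds for one redundant joint.

\section{Counting the Self-motion Manifolds}

\subsection{Four-joint Analysis}

We use the classical description of a spatial linkage as the intersection of two surfaces of revolution \cite{FH}.

\begin{theorem}\label{t1}
$\Npos(4)=6$.
\end{theorem}

\begin{proof}
Put $a(q_1)=G_1(-q_1)x$ and $b(q_4)=G_4(q_4)x_*$. The equation $\psi(q)=x$ is equivalent to
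\begin{equation}\label{close}
\Sigma_1(q_1,q_2):=G_2(-q_2)a(q_1)=G_3(q_3)b(q_4)=:\Sigma_2(q_3,q_4).
\end{equation}
The vector $\psi(q)-x$ is a rotated copy of $\Sigma_2-\Sigma_1$. At a solution, $J$ therefore has the same kernel as the differential of $\Sigma_2-\Sigma_1$.

\emph{Step 1: the upper bound.}
Let $x$ be regular. By Lemma \ref{l1} we may assume that $\ell_2$ and $\ell_3$ are skew, that the circle $a$ misses $\ell_2$, and that the circle $b$ misses $\ell_3$. For $j=2,3$ let $u_j$ be the direction of $\ell_j$, choose $o_j\in\ell_j$, and put
\[
W_j(y)=\big(u_j\cdot y,\ \|y-o_j\|^2\big).
\]
The level sets of $W_j$ are the orbits of $G_j$. Off $\ell_j$, the kernel of $dW_j$ is the tangent line of the orbit.

The vectors $u_2,u_3,o_2-o_3$ are independent. So $W=(W_2,W_3)$ is the map $y\mapsto(y,\|y\|^2)$ followed by an affine isomorphism of $\R^4$. It embeds $\R^3$ onto a quadric $\{Q=0\}$ on which $dQ\ne0$. Define
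\[
F(q_1,q_4)=Q\big(W_2(a(q_1)),\,W_3(b(q_4))\big).
\]
On a circle, linear functions and squared distances are affine in the cosine and sine of the angle. Thus $F$ has the form required in Lemma \ref{l2}.

Every solution of (\ref{close}) satisfies $F=0$. Conversely, a zero of $F$ determines a unique $y$ with $W_2(y)=W_2(a(q_1))$ and $W_3(y)=W_3(b(q_4))$. This point lies on neither $\ell_2$ nor $\ell_3$, so there are unique $q_2,q_3$ with $\Sigma_1=y=\Sigma_2$. By compactness, $\psi^{-1}(x)$ is homeomorphic to $\{F=0\}$.

Suppose that $dF=0$ at a zero of $F$. Then every $(\dot q_1,\dot q_4)$ moves $(W_2(a),W_3(b))$ tangentially to the quadric, that is, with velocity $dW\,\dot y$ for some $\dot y$. The description of $\ker dW_j$ gives $\dot q_2,\dot q_3$ with $\dot\Sigma_1=\dot y=\dot\Sigma_2$. Hence $\dim\ker J\ge2$, which contradicts regularity. Lemma \ref{l2} now gives at most six components.

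\emph{Step 2: an arm with six components.}
Let $\ell_1$ and $\ell_2$ be the vertical lines through $0$ and $(0,12,0)$. Let $\ell_3$ pass through $0$ with direction $u=(0,\sqrt{63},\sqrt{37})/10$. Let $\ell_4$ pass through $(5,0,0)$ with direction $u\times(1,0,0)$. Take
\[
x_*=(9,0,0),\qquad x=(4,0,0).
\]
The image of $\Sigma_1$ is the annulus in the plane $y_3=0$ with centre $(0,12)$ and radii 8 and 16. Boundary points have one preimage. Interior points have two, distinguished by the sign of $\cos q_1$.

The map $\Sigma_2$ is a diffeomorphism onto the ring torus with axis $\ell_3$, centre $0$ and radii 5 and 4. Its equation is $(\|y\|^2+9)^2=100(\|y\|^2-(u\cdot y)^2)$, so it meets the plane in the curve
\[
h(y_1,y_2):=(y_1^2+y_2^2+9)^2-100y_1^2-37y_2^2=0 .
\]
In polar coordinates $(r,\phi)$,
\[
h=(r^2-\kappa r+9)(r^2+\kappa r+9),\qquad \kappa=\sqrt{100\cos^2\phi+37\sin^2\phi}>6 .
\]
Each ray carries two simple zeros, one with $r<3$ and one with $r>3$. Hence the curve consists of two nested ovals, and $dh\ne0$ on both. The inner oval lies in the interior of the annulus.

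Put $r_0=(1+\sqrt{37})/2\in(3,4)$. The outer oval passes, in this order, through
\begin{gather*}
(9,0),\quad(\sqrt{11},5),\quad(0,r_0),\quad(-\sqrt{11},5),\\
(-9,0),\quad(-\sqrt{11},-5),\quad(0,-r_0),\quad(\sqrt{11},-5).
\end{gather*}
The distances of these points from $(0,12)$ are
\[
15,\quad\sqrt{60},\quad12-r_0,\quad\sqrt{60},\quad15,\quad\sqrt{300},\quad12+r_0,\quad\sqrt{300}.
\]
So the outer oval meets each boundary circle in at least four points. On such a circle, $h$ is a nonzero trigonometric polynomial of degree at most two. It therefore has exactly four zeros there, all simple. It follows that the outer oval meets the annulus in four disjoint arcs.

Over each arc, the two sheets of $\Sigma_1$ join at the ends and form one circle. Over the inner oval they stay apart and form two circles. Thus $\psi^{-1}(x)$ has $4+2=6$ components.

\emph{Step 3: regularity.}
The image of $d\Sigma_2$ is the tangent plane of the torus. Over the interior of the annulus, the image of $d\Sigma_1$ is the horizontal plane. This plane is not tangent to the torus, because $dh\ne0$. Over the boundary, the image contains the tangent of the boundary circle. This line is not tangent to the torus, because the zeros of $h$ on the circle are simple. Hence $J$ has rank three at every solution.
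\end{proof}

\subsection{Seven-joint Analysis}

A seven-joint arm has an \emph{orthogonal spherical wrist} if $\ell_5,\ell_6,\ell_7$ pass through one point and $\ell_6$ is perpendicular to the other two.

\begin{theorem}\label{t2}
Among seven-joint revolute arms with an orthogonal spherical wrist, the largest number of self-motion manifolds at a regular pose is 12.
\end{theorem}

\begin{proof}
A pose prescribes the position of the wrist centre, which depends only on $q_1,\dots,q_4$. Let $\Gamma\subset\T^4$ be the solution set of this positioning task. The wrist attains all orientations, so every point of $\Gamma$ extends to a solution of the pose task. If the pose is regular, the position is therefore regular too, and $\Gamma$ consists of at most six circles.

Let $u_j$ be the current direction of axis $j$. The pose fixes $u_7$, while $\pm u_5$ traces a null set in $S^2$ along $\Gamma$. After a small rotation of the pose about the wrist centre, $u_7$ avoids this set. The rotation changes neither $\Gamma$ nor, by Lemma \ref{l1}, the count. Over each point of $\Gamma$ there are now exactly two wrist configurations, given by $u_6=\pm(u_5\times u_7)/\|u_5\times u_7\|$. The solution set is thus two disjoint copies of $\Gamma$.

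For the lower bound, attach a wrist at the tool point of the arm in Theorem \ref{t1}, and choose $u_7$ outside the null set. The wrist axes are independent at all solutions, so the pose is regular. It has twelve self-motion manifolds.
\end{proof}

To exceed sixteen, a different architecture is needed. The next arm has sixteen real solutions for every value of its last joint inside three separate intervals, and each interval carries eight circles.

\begin{theorem}\label{t3}
There is a seven-joint revolute arm with exactly 24 self-motion manifolds at a regular pose.
\end{theorem}

\begin{proof}
We construct the arm, solve a limit of its closure equations, and then return from the limit by Lemma \ref{l1}.

\emph{Step 1: the arm.}
For $\theta\in\T$ define the points
\[
A=-(5,13,2\sqrt5),\qquad B(\theta)=R_z(\theta)(5,13,2\sqrt5)
\]
and the vectors
\[
g_1=(\sqrt5,0,2),\qquad g_2=R_z(\theta)g_1,\qquad g_3=B(\theta)-A .
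\]
Note that $0<\|g_3\|<30$. For $L>15$, consider tuples $(\theta,P,e_1,e_2)$ in $\T\times\R^3\times S^2\times S^2$ with
\begin{equation}\label{arm}
\begin{gathered}
\|P-A\|=\|P-B\|=L,\qquad e_1\cdot e_2=0,\\
e_1\cdot g_1=e_1\cdot(P-A)=0,\qquad e_2\cdot g_2=e_2\cdot(P-B)=0 .
\end{gathered}
\end{equation}
Each solution places seven axes as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
axis&1&2&3&4&5&6&7\\\hline
point&$A$&$A$&$P$&$P$&$B$&$B$&$0$\\
direction&$g_1$&$e_1$&$e_1$&$e_2$&$e_2$&$g_2$&vertical
\end{tabular}
\end{center}
We shall see that solutions exist for large $L$. Take one, with angle $\theta_0$, as the home configuration of an arm. The target pose is the identity.

If $G(q)$ is the identity, link 6 is displaced by $G_7(-q_7)$. The current axes then give a solution of (\ref{arm}) with $\theta=\theta_0-q_7$. Conversely, a solution of (\ref{arm}) locates link 6 by $\theta$, and links 1 to 5 by
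\[
(A;g_1,e_1),\ \ (A;e_1,P-A),\ \ (P;e_1,e_2),\ \ (P;e_2,B-P),\ \ (B;e_2,g_2).
\]
Each triple is a point with two perpendicular vectors of fixed lengths, so it determines a unique rigid displacement. Consecutive displacements agree on the common axis. Thus the solutions of (\ref{arm}) correspond homeomorphically to those of the pose task.

Write $P=\frac12(A+B)+\mu e_3$, where $\mu=(L^2-\|g_3\|^2/4)^{1/2}$. The two length conditions say that $e_3$ is a unit vector perpendicular to $g_3$. With $\varepsilon=1/L$ and $\eta=\varepsilon(4-\varepsilon^2\|g_3\|^2)^{-1/2}$, system (\ref{arm}) becomes
\begin{equation}\label{eps}
\begin{gathered}
e_j\cdot g_j=0\quad(j=1,2,3),\\
e_1\cdot e_2=e_1\cdot(e_3+\eta g_3)=e_2\cdot(e_3-\eta g_3)=0 .
\end{gathered}
\end{equation}
These are six equations on the compact seven-dimensional manifold $\T\times(S^2)^3$, and they depend smoothly on $\varepsilon$ near zero. For $\varepsilon=0$ they ask for an orthonormal basis $(e_1,e_2,e_3)$, of either orientation, with $e_j\perp g_j$.

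\emph{Step 2: three disjoint arcs.}
Let $v=(-\sin\frac\theta2,\cos\frac\theta2,0)$. Then
\[
g_2-g_1=2\sqrt5\,\sin\tfrac\theta2\;v,\qquad g_3=\sqrt5\,(g_1+g_2)+26\cos\tfrac\theta2\;v .
\]
So $g_1,g_2,g_3$ lie in the plane $\Pi(\theta)$ spanned by the nonzero perpendicular vectors $g_1+g_2$ and $v$. For $\{j,k,l\}=\{1,2,3\}$ put $c_j=g_k\cdot g_l$. With $t=\tan\frac\theta2$,
\begin{align*}
c_1&=\sqrt5\,(13+5\cos\theta+13\sin\theta)=2\sqrt5\,\frac{(t+1)(4t+9)}{1+t^2},\\
c_2&=\sqrt5\,(13+5\cos\theta-13\sin\theta)=2\sqrt5\,\frac{(t-1)(4t-9)}{1+t^2},\\
c_3&=4+5\cos\theta=\frac{9-t^2}{1+t^2}.
\end{align*}
The sets $I_j=\{\theta:c_j\le0\}$ are the closed arcs
\[
I_1:\ -\tfrac94\le t\le-1,\qquad I_2:\ 1\le t\le\tfrac94,\qquad I_3:\ |t|\ge3,
\]
where $I_3$ contains $\theta=\pi$. They are pairwise disjoint, and $c_j$ has simple zeros at the ends of $I_j$.

\emph{Step 3: the solutions for $\varepsilon=0$.}
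Let $a^\perp$ denote a quarter turn of $a$ in $\Pi$, chosen smoothly near each arc. The condition $e_j\perp g_j$ says that the projection of $e_j$ to $\Pi$ is $\lambda_jg_j^\perp$ for some real $\lambda_j$.

A $2\times3$ matrix extends to an orthogonal $3\times3$ matrix exactly when its rows are orthonormal. It then extends in two ways, one for each sign of the determinant. Hence the vectors $\lambda_jg_j^\perp$ are the projections of an orthonormal basis if and only if
\begin{equation}\label{frame}
\sum_{j=1}^3\lambda_j^2\,(g_j^\perp\cdot a)(g_j^\perp\cdot b)=a\cdot b\qquad\text{for all }a,b\in\Pi .
\end{equation}
This is Gauss's theorem of orthogonal axonometry. Taking $a=g_k$ and $b=g_l$ gives
\begin{equation}\label{lam}
D_j\lambda_j^2=c_j,\qquad D_j:=(g_j^\perp\cdot g_k)(g_j^\perp\cdot g_l)=\|g_j\|^2c_j-c_kc_l .
\end{equation}
Since
\[
D_1D_2D_3=-\big[(g_1^\perp\cdot g_2)(g_2^\perp\cdot g_3)(g_3^\perp\cdot g_1)\big]^2\le0,
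\]
there is no solution when all $c_j$ are positive. Thus $\theta$ lies in one of the three arcs.

On $I_j$ we have $c_j\le0$ and $c_k,c_l>0$. The last expression in (\ref{lam}) gives $D_j<0$ and $D_k,D_l>0$. In particular $g_1,g_2,g_3$ are pairwise independent. A symmetric bilinear form on $\Pi$ is then determined by its values on the three pairs $(g_1,g_2)$, $(g_2,g_3)$, $(g_3,g_1)$. So the three equations (\ref{lam}) are equivalent to (\ref{frame}).

The function $c_j/D_j$ is positive inside $I_j$ and vanishes at both ends. Hence $\lambda_j^2=c_j/D_j$ defines one circle in the variables $(\theta,\lambda_j)$. The functions $c_k/D_k$ and $c_l/D_l$ are positive on the whole closed arc. The signs of $\lambda_k$, $\lambda_l$ and $\det(e_1,e_2,e_3)$ are therefore locally constant, and they can be chosen freely. This gives eight circles over each arc, and 24 in all.

\emph{Step 4: regularity for $\varepsilon=0$.}
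Take a tangent vector $(\dot\theta,\dot e_1,\dot e_2,\dot e_3)$ that satisfies the linearization of (\ref{eps}) at a solution. Put $\lambda_j=e_j\cdot g_j^\perp/\|g_j\|^2$. The derivation of (\ref{lam}) holds to first order along this vector, so
\[
2\lambda_j\dot\lambda_j=(c_j/D_j)'\,\dot\theta\qquad(j=1,2,3).
\]
At most one $\lambda_j$ vanishes, and in that case $(c_j/D_j)'\ne0$. These equations confine $(\dot\theta,\dot\lambda)$ to a line. If $(\dot\theta,\dot\lambda)=0$, the two rows of the projected matrix have zero derivative. So does the third row, which is their cross product up to sign, and thus all $\dot e_j$ vanish. The linearization therefore has a kernel of dimension at most one, and its rank is six.

\emph{Step 5: finite $L$.}
By Lemma \ref{l1}, for all sufficiently large $L$ the solution set of (\ref{eps}) consists of 24 circles, and the linearization has rank six on it. Let $\dot q\in\ker J$ at a solution of the pose task. The end-effector is stationary to first order, so the induced velocity of $(\theta,P,e_1,e_2)$ satisfies the linearization of (\ref{arm}). It thus corresponds to a vector in the kernel of the linearization of (\ref{eps}). If that vector is zero, all links are stationary by Step 1, and $\dot q=0$. Hence $\dim\ker J\le1$, and the pose is regular.
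\end{proof}

The sixteen solutions of a six-joint arm do give a valid bound, by way of the genus of the self-motion curve.

\begin{theorem}\label{t4}
$24\le\Npose(7)\le226$.
\end{theorem}

\begin{proof}
Only the upper bound remains. Consider a regular pose that has a solution. In the variables $z_j=e^{iq_j}$, the kinematics extends to a dominant morphism from $(\C^*)^7$ to the complexification of $SE(3)$.

Over a nonempty Zariski open set, the fibres are smooth curves with a constant number $r$ of irreducible components. The source is irreducible, so these components are permuted transitively by monodromy. After shrinking the open set, each $z_j$ therefore has the same degree on all of them. By Lemma \ref{l1} we may assume that the pose lies in this set. Fixing a nonconstant $z_j$ leaves a six-joint chain. By (P4), the degree of $z_j$ on one component is at most $d=16/r$. In particular $r\le16$.

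Let $K$ be the function field of a component. Discard the constant coordinates and renumber the others. Put $K_j=\C(z_1,\dots,z_j)$ and $d_j=d/[K:K_j]\ge1$. We claim that $K_j$ has genus at most $(d_j-1)^2$. This is clear for $j=1$. Let $m=[K_{j+1}:K_j]$. Then $d_{j+1}=md_j$ and $[K_{j+1}:\C(z_{j+1})]\le md_j$. By (P3) and induction, the genus of $K_{j+1}$ is at most
\[
m(d_j-1)^2+(m-1)(md_j-1)\le(md_j-1)^2 .
\]
So $K$ has genus at most $(d-1)^2$.

A component that contains a real configuration is invariant under the involution $z_j\mapsto1/\bar z_j$, and its self-motion manifolds are fixed circles. By (P1), their total number is at most
\[
r\big[(16/r-1)^2+1\big]=\frac{256}{r}-32+2r\le226 .\qedhere
\]
\end{proof}

\subsection{Analysis for Any Number of Joints}

\begin{theorem}\label{t5}
Every inequality in (\ref{B}) is false. More precisely,
\begin{align*}
\max\{6,\,2^{\lfloor p/2\rfloor}\}&\le\Npos(p)\le3^{12p}&&(p\ge4),\\
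\max\{24,\,2^{\lfloor(p-3)/2\rfloor}\}&\le\Npose(p)\le3^{12p}&&(p\ge7).
\end{align*}
\end{theorem}

\begin{proof}
Repeating an axis multiplies the solution set by a circle and preserves regularity. So both maxima are nondecreasing in $p$, and the constants 6 and 24 follow from Theorems \ref{t1} and \ref{t3}.

For the exponential terms we work near maximal reach; compare \cite{BS}. Let $k\ge2$. For $j=1,\dots,k$, let axes $2j-1$ and $2j$ pass through $(j-1,0,0)$ with directions $(0,0,1)$ and $(0,1,0)$. Let $x_*=(k,0,0)$. This is a chain of $k$ unit rods. At the target $(k-\frac14,0,0)$, every rod makes an angle below $\pi/4$ with $(1,0,0)$.

Axis $2j-1$ is perpendicular to the preceding rod, or to $(1,0,0)$ if $j=1$. It is therefore not parallel to rod $j$. The direction of axis $2j$ is plus or minus the normalized cross product of these two directions. All $2^k$ choices of sign occur, and they are locally constant. The rod directions serve as local coordinates and are not all parallel, so the target is regular. Hence $\Npos(2k)\ge2^k$.

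Now add an orthogonal spherical wrist at the tip, and choose a regular pose with a nearby position. Its solution set maps continuously onto that of the positioning task. This gives $\Npose(2k+3)\ge2^k$.

For the upper bounds, describe each link displacement by its twelve matrix entries. Membership in $SE(3)$ is given by quadratic equations. Agreement of consecutive displacements on their common axis is linear, and so is the task. Apply (P5).
\end{proof}

Orientation behaves differently. Its solution sets are spaces of spherical polygons, which were studied in \cite{KM2}. We include a direct proof of the spherical counterpart of the planar result \cite{KM1}, without claiming priority for it.

\begin{theorem}\label{t6}
For the orientation task of any revolute arm, every solution set has at most two components.
\end{theorem}

\begin{proof}
Assume that the set is nonempty. Merging consecutive parallel axes only removes circle factors, and the case $p\le2$ is trivial. So let $p\ge3$, and let the angles $\alpha_j$ between consecutive axis directions $u_j,u_{j+1}$ lie in $(0,\pi)$. The solutions correspond to the chains $(u_1,\dots,u_p)$ in $S^2$ with these angles and with $u_1,u_p$ prescribed.

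Let $d_j$ be the angle between $u_1$ and $u_j$. The possible vectors $(d_2,\dots,d_p)$ form a convex polytope. It is given by the fixed values $d_2,d_p$ and the triangle inequalities
\begin{equation}\label{tri}
|d_j-d_{j+1}|\le\alpha_j\le d_j+d_{j+1}\le2\pi-\alpha_j\qquad(2\le j\le p-1).
\end{equation}
The determinant $\Delta_j=\det(u_1,u_j,u_{j+1})$ vanishes exactly when one of the inequalities with index $j$ is an equality.

For a sign vector $\sigma$, let $M_\sigma$ be the compact set of chains with $\sigma_j\Delta_j\ge0$ for all $j$. Given the $d_j$ and $\sigma$, the vector $u_{j+1}$ determines $u_j$, except that $u_j$ runs over a circle when $u_{j+1}=\pm u_1$. So $M_\sigma$ maps onto the polytope with connected fibres, and it is connected. Call $j$ \emph{rigid} if $\Delta_j$ vanishes at no solution. If $j$ is not rigid, two sets $M_\sigma$ whose signs differ only at $j$ intersect. It suffices to show that at most one index is rigid.

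Let $U_j$ be the set of values of $d_j$ attainable through (\ref{tri}) starting from $d_2$. Let $V_j$ be the set attainable starting from $d_p$. These are compact intervals that meet. An endpoint of $U_{j+1}$ is attained only with an equality at index $j$. Hence a rigid $j$ satisfies $V_{j+1}\subset\operatorname{int}U_{j+1}$ and, symmetrically, $U_j\subset\operatorname{int}V_j$.

Every value of $d_{k+1}$ in $[0,\pi]$ satisfies (\ref{tri}) at index $k$ with some $d_k$. Thus $V_k\subset U_k$ implies $V_{k+1}\subset U_{k+1}$. Two rigid indices $j<k$ would give $V_k\subset U_k\subset\operatorname{int}V_k$, which is impossible.
\end{proof}

The examples have direct consequences for computation and for subtask control.

\begin{corollary}\label{c1}
On a nonempty open set of seven-joint revolute arms and poses, the following hold.
\begin{enumerate}
\item[(i)] Whichever joint is locked, for all but finitely many values of its angle the resulting inverse kinematic solutions miss at least eight self-motion manifolds.
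\item[(ii)] For every smooth performance index $U$ on $\T^7$, the null-space motion $\dot q=(I-J^\dagger J)\nabla U$, where $J^\dagger$ is the pseudoinverse, has 24 rest points at that pose, no two of which are joined by a self-motion.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the open set given by Theorem \ref{t3} and Remark \ref{r1}. A joint angle has finitely many critical values on a compact analytic curve. At any other value the real solutions of the locked arm are nonsingular, so there are at most 16 by (P4). This proves (i). For (ii), choose a maximizer of $U$ on each of the 24 circles.
\end{proof}

\begin{remark}
The same argument shows what remains true of the bound 16. At most sixteen self-motion manifolds of a seven-joint arm allow a given joint to take all of its values. In Theorem \ref{t3}, the last joint is confined to one of three disjoint arcs.
\end{remark}

\section{Examples}

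The following values come from the formulas above. No numerical simulation is used in the proofs.

For the four-joint arm, the squared distance from $a(q_1)$ to $\ell_2$ is $160+96\sin q_1$. Table \ref{tab1} lists common points $y=\Sigma_1=\Sigma_2$ that represent all six manifolds. The two values of $q_1$ in the first row belong to different manifolds. In each other row they belong to the same one.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
$(y_1,y_2)$&oval&$\sin q_1$&manifolds\\\hline
$(1,0)$&inner&$-5/32$&2\\
$(9,0)$&outer&$65/96$&1\\
$(-9,0)$&outer&$65/96$&1\\
$(0,r_0)$&outer&$\approx-0.921$&1\\
$(0,-r_0)$&outer&$\approx0.849$&1\\\hline
\end{tabular}
\caption{The six manifolds of Theorem \ref{t1}.}\label{tab1}
\end{table}

For the seven-joint arm, Table \ref{tab2} solves (\ref{lam}) at one angle in each arc. Each row gives sixteen solutions of the limit system, two on each of eight circles. Each row also satisfies $\sum_j\lambda_j^2\|g_j\|^2=2$, the trace of (\ref{frame}), with $\|g_1\|^2=\|g_2\|^2=9$. These solutions persist for large $L$. The proof does not give a numerical threshold for $L$.

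\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
arc&range of $\theta$ (rounded)&$t$&$\|g_3\|^2$&$(\lambda_1^2,\lambda_2^2,\lambda_3^2)$\\\hline
$I_2$&$90^\circ$ to $132.1^\circ$&$2$&$1176/5$&$(51/460,\ 1/60,\ 1/276)$\\
$I_3$&$143.1^\circ$ to $216.9^\circ$&$\infty$&$80$&$(1/10,\ 1/10,\ 1/400)$\\
$I_1$&$227.9^\circ$ to $270^\circ$&$-2$&$1176/5$&$(1/60,\ 51/460,\ 1/276)$\\\hline
\end{tabular}
\caption{The three arcs of Theorem \ref{t3} in the limit $\varepsilon=0$.}\label{tab2}
\end{table}

\section{Conclusion}

A single redundant revolute joint can give more self-motion manifolds than a nonredundant arm of the same class has solutions. At regular targets, and without joint limits or collisions, the maxima 4 and 8 for positioning arms and for arms with an orthogonal spherical wrist become exactly 6 and 12. The maximum 16 for general arms becomes at least 24. Burdick's bound holds for planar positioning and for orientation, and it fails for spatial positioning and for pose at every degree of redundancy. The exact value of $\Npose(7)$, which lies between 24 and 226, remains open.

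\end{document}
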